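# A short proof of the maxiset theorem for hyperbolic block thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract:** Autin, Claeskens and Freyermuth (2015) identified the multivariate functions that block thresholding in a hyperbolic wavelet basis recovers at a given polynomial rate. We give a short, self-contained proof of their theorem. One inclusion follows from Markov's inequality. The other follows by comparing the risk with itself at a larger noise level, which removes the usual counting of large coefficients. The argument covers every threshold constant $m\ge2$ for which the identity is true. We determine these constants exactly, and find that the published constant needs a correction when the loss exponent is large. The same proof gives the maxiset of hyperbolic hard thresholding.

**Keywords and phrases:** Anisotropy, block thresholding, hyperbolic wavelet basis, maxiset, weak Besov body.

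## 1. Introduction

Images and volumes are often smooth along some axes and rough along others. Hyperbolic wavelets suit such objects because each coordinate has its own dilation (DeVore et al., 1998; Neumann and von Sachs, 1997; Neumann, 2000). In one dimension, keeping or killing coefficients by blocks removes the logarithmic loss of term-by-term thresholding (Hall et al., 1998; Cai, 1999). Autin, Claeskens and Freyermuth (2015), hereafter ACF, combined the two ideas. Their main result, Theorem 5.4, describes the maxiset of hyperbolic block thresholding, that is, the set of all functions it estimates at a prescribed rate.

The earlier maxiset proofs for thresholding rules that we know of follow Cohen et al. (2001) and Kerkyacharian and Picard (2000). The risk is split according to the sizes of both the true and the observed coefficients. The variance is then controlled by counting the large coefficients over dyadic ranges of magnitude; see Lemma 2.2 of Kerkyacharian and Picard (2000) or Proposition 5.2 of Autin (2008). Univariate block rules are studied by Autin, Freyermuth and von Sachs (2014). For blocks the count is delicate, since each range of magnitude comes with its own partition.

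We dispense with this count. Let $R(\varepsilon)$ be the risk at noise level $\varepsilon$, and let $D(\varepsilon)$ be the error of a noiseless version of the rule. For each large fixed $K$ and small $\varepsilon$ we prove

$$\tfrac12D(\varepsilon)\le R(\varepsilon)\le C\,D(K\varepsilon)+C\,K^{-p}R(K\varepsilon)+o(\varepsilon^\sigma).$$

Here $\varepsilon^\sigma$ is the target rate, $p>\sigma$ is the loss exponent, and $C$ does not depend on $K$. The reason is that a block which stands out at noise level $K\varepsilon$ costs at least a multiple of $(K\varepsilon)^p$ there, but only a multiple of $\varepsilon^p$ at level $\varepsilon$. For large $K$ the term in $R(K\varepsilon)$ is absorbed, and the theorem follows.

The tools are classical. Bounding the risk one coefficient or one block at a time goes back to Donoho and Johnstone (1994) and Cai (1999), and our tail estimate is Chernoff's change of measure. Autin et al. (2010) use a recursion between the sample sizes $n$ and $2n$ for model selection, in the opposite direction, to pass from the risk to an approximation criterion. Our contribution is to use the lower bound on the risk at level $K\varepsilon$ in place of the counting argument.

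Sections 2 and 3 fix the basis and the model. Section 4 states the results and compares the proofs, and Section 5 is a brief discussion. The proofs are in the Appendix, where Sections A.1 and A.2 contain the entire proof of the main theorem.

## 2. The $d$-variate hyperbolic wavelet basis ($d\ge2$)

Take a bounded, compactly supported scaling function $\phi$ and wavelet $\psi$ generating an orthonormal basis. Write $\psi^0_{j,k}$ and $\psi^1_{j,k}$ for the 1-periodizations of $2^{j/2}\phi(2^j\cdot-k)$ and $2^{j/2}\psi(2^j\cdot-k)$. For vectors $i\in\{0,1\}^d$, $j\in\mathbb N^d$ and $k\in\prod_u\{0,\dots,2^{j_u}-1\}$, put

$$\psi^i_{j,k}=\psi^{i_1}_{j_1,k_1}\otimes\dots\otimes\psi^{i_d}_{j_d,k_d},\qquad |i|=\sum_u i_u,\qquad |j|=\sum_u j_u.$$

The hyperbolic basis of $L_2([0,1]^d)$ is indexed by the triples $a=(i,j,k)$ such that $j_u=0$ whenever $i_u=0$. The $2^{|j|}$ indices sharing a pair $(i,j)$ form a *layer*.

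Fix $p\ge2$. Give $a$ the weight $w_a=2^{|j|(p/2-1)}$, and let $w(E)=\sum_{a\in E}w_a$. A layer has weight $2^{|j|p/2}$, so for $N\ge1$,

$$w(\{a:2^{|j|}\le N\})\le 2^d(1+\log_2N)^dN^{p/2}.\tag{1}$$

## 3. Sequence model and maxiset approach

Let $f\in L_2([0,1]^d)$ have coefficients $\theta_a$. In the Gaussian white noise model one observes

$$\hat\theta_a=\theta_a+\varepsilon\xi_a,\qquad 0<\varepsilon<e^{-1},$$

where the $\xi_a$ are independent $\mathcal N(0,1)$ variables. As in ACF, errors are measured in the sequence norm $\|f\|_p^p=\sum_aw_a|\theta_a|^p$. The maxiset of an estimator $\tilde f$ for the rate $v_\varepsilon$ is

$$MS(\tilde f,\|\cdot\|_p^p,v_\varepsilon)=\Big\{f:\sup_{0<\varepsilon<e^{-1}}v_\varepsilon^{-1}\,\mathbb E\|\tilde f-f\|_p^p<\infty\Big\}.$$

Throughout, $\gamma>0$ and

$$q=\frac{\gamma}{1+2\gamma},\qquad r=\frac p{1+2\gamma},\qquad \sigma=\frac{2\gamma p}{1+2\gamma}=2pq=p-r.$$

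For $x\in\mathbb R^\ell$ we use the mean norms $|x|_t=(\ell^{-1}\sum_k|x_k|^t)^{1/t}$. They satisfy $|x|_2\le|x|_p\le\sqrt\ell\,|x|_2$.

## 4. Maxisets of hyperbolic thresholding estimators

### 4.1. Blocks and sequence spaces

For $i\ne0$, ACF use the block length $\ell^i_\varepsilon=2^{n_1+\dots+n_d}$, where $n_u$ is the least integer with $2^{n_u}>(\log\varepsilon^{-1})^{i_u/|i|}$. Thus

$$\log\varepsilon^{-1}<\ell^i_\varepsilon\le2^d\log\varepsilon^{-1}.\tag{2}$$

Call an index *coarse* at level $\varepsilon$ if $i=0$ or $2^{|j|}<\ell^i_\varepsilon$. Every other layer is cut into consecutive runs of length $\ell^i_\varepsilon$, the *$\varepsilon$-blocks*. "Consecutive" refers to an arbitrary ordering of the layer, fixed once and for all. The lengths are powers of two, and halving $\log\varepsilon^{-1}$ lowers each $n_u$ by at most one. Hence, for $\lambda<e^{-1}$,

$$\varepsilon\le\lambda\le\sqrt\varepsilon\ \Longrightarrow\ \text{each $\varepsilon$-block is a union of at most $2^d$ $\lambda$-blocks.}\tag{3}$$

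Nothing else about the shape of the blocks is used, so nested dyadic rectangles are covered too.

Fix a threshold constant $m>0$ and write $\theta_B=(\theta_a)_{a\in B}$. A $\lambda$-block $B$ is *small* if $|\theta_B|_2\le m\lambda/2$.

**Definition 4.1** (ACF, Definitions 5.2–5.4). The truncation space, the weak Besov body and the block Besov body are given by

$$\begin{aligned}
f\in A_{q,p}&\iff\sup_{J\in\mathbb N}\ 2^{J\sigma/2}\sum_{a:\ i\ne0,\ |j|\ge J}w_a|\theta_a|^p<\infty,\\
f\in W^H_{r,p}&\iff\sup_{0<\lambda<1}\lambda^{-\sigma}\sum_{a:\ i\ne0,\ |\theta_a|\le\lambda}w_a|\theta_a|^p<\infty,\\
f\in W^B_{r,p,m}&\iff\sup_{0<\lambda<1}\lambda^{-\sigma}\sum_{B\text{ a small $\lambda$-block}}\ \sum_{a\in B}w_a|\theta_a|^p<\infty.
\end{aligned}$$

The convention for blocks with $\lambda\ge e^{-1}$ does not matter, since $\|f\|_p<\infty$ on $A_{q,p}$. Functions in $A_{q,p}$ automatically lie in $L_p$: by bounded overlap of the supports, the layer $(i,j)$ has $L_p$ norm $O(2^{-q|j|})$, which is summable.

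### 4.2. Maxiset of the block thresholding estimator

At level $\varepsilon$, a non-coarse index is called *fine* if $2^{|j|}\ge(m\varepsilon)^{-2}$, and *tested* otherwise.

**Definition 4.2** (ACF, Definition 5.8). The BlockShrink estimator $\tilde f^B$ keeps the coarse empirical coefficients and kills the fine ones. It keeps a tested $\varepsilon$-block $B$ if $|\hat\theta_B|_2>m\varepsilon$, and kills it otherwise.

Put $I(t)=(t^2-1)/2-\log t$. This function is positive and increasing for $t>1$.

**Theorem 4.1** (Maxiset of $\tilde f^B$). *Let $\gamma>0$, $p\ge2$ and $m\ge2$, with $I(m)>\sigma$. Then*

$$MS\Big(\tilde f^B,\|\cdot\|_p^p,\varepsilon^{\frac{2\gamma p}{1+2\gamma}}\Big)=A_{q,p}\cap W^B_{r,p,m}.\tag{4}$$

The condition $I(m)>\sigma$ cannot be weakened.

**Proposition 4.1.** *If $m\ge2$ and $I(m)\le\sigma$, the zero function is not in the maxiset, so (4) is false.*

**Remark 4.1.** ACF state (4) for $m\ge2\sqrt{c_p}$, where $c_p>1$ solves $c_p^2-2\log c_p=4p+1$. Such an $m$ exceeds 2, so Theorem 4.1 contains every case in which their statement is true. We have

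$$4\big(I(2\sqrt{c_p})-p\big)=8c_p-c_p^2-1-4\log2.$$

This is nonnegative for $2\le p\le12.79$, and in that range their condition implies ours for all $\gamma$.

For larger $p$ the printed statement can fail. Take $p=20-\log3$, so that $c_p=9$, together with $m=6$ and $\gamma=3$. Then $I(m)<15.8<\sigma$.

This appears to be a misprint. The equation for $c_p$ reads $I(c_p)=2p$, so the chi-squared bound in their proof calls for $m\ge2c_p$. Theorem 4.1 covers that condition for all $p$ and $\gamma$.

ACF deduce the minimax rate from (4) through an embedding stated without proof in their Proposition 5.1. It plays no part in the proof of (4), but we record when it holds. For $s\in\,]0,\infty[^d$, their Besov body $B^s_{p,\infty}$ consists of the $f\in L_p$ such that, for some $C$ and all $i\in\{0,1\}^d$, $j\in\mathbb N^d$,

$$2^{|j|(p/2-1)}\sum_k|\langle f,\psi^i_{j,k}\rangle|^p\le C\,2^{-p\max_u i_uj_us_u}.\tag{5}$$

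**Proposition 4.2.** *Let $m>0$ and $\gamma=(\sum_us_u^{-1})^{-1}$. The inclusion $B^s_{p,\infty}\subset A_{q,p}\cap W^B_{r,p,m}$ holds for $p=2$ and fails for $p>2$.*

### 4.3. Maxiset of the hard thresholding estimator

Let $t_\varepsilon=\varepsilon\sqrt{\log\varepsilon^{-1}}$. The estimator $\tilde f^H$ keeps $\hat\theta_a$ if $i=0$, or if $2^{|j|}<(mt_\varepsilon)^{-2}$ and $|\hat\theta_a|>mt_\varepsilon$. It kills all other coefficients.

**Theorem 4.2** (Maxiset of $\tilde f^H$). *Let $\gamma>0$, $p\ge2$ and $m>\sqrt{2\sigma}$. Then*

$$MS(\tilde f^H,\|\cdot\|_p^p,t_\varepsilon^\sigma)=A_{q,p}\cap W^H_{r,p}.$$

This contains Theorem 5.3 of ACF, which assumes $m\ge4\sqrt p$ and originates in Autin, Claeskens and Freyermuth (2014).

### 4.4. Comparison of the proofs

Table 1 matches the seven terms bounded in Section A.2.4 of ACF with the steps that replace them.

TABLE 1. *The two proofs of (4)*

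| Step | ACF | Present proof |
|---|---|---|
| Necessity | $G_1,G_2,G_3$, with a large deviation bound | Markov's inequality |
| Variance of large blocks | $H_{11}$: a count over all dyadic magnitudes | Bounded by $CK^{-p}R(K\varepsilon)$ |
| Partitions compared | Level $\varepsilon$ with every level $2^{n+1}\varepsilon$ | Level $\varepsilon$ with level $K\varepsilon$ |
| Wrong decisions | $H_{12},H_2$: Cauchy–Schwarz and a cited tail bound | One change of variables |
| Coarse and fine indices | $H_3$: direct | Direct |

## 5. Discussion

The proof uses the basis only through the growth bound (1) and the block properties (2) and (3). Gaussian tails are needed only for the upper bounds. Estimating them without the Cauchy–Schwarz inequality is what gives the exact condition on $m$.

For $p>2$, the maxiset identity holds although the Besov embedding fails, because a quadratic mean can overlook an isolated large coefficient. Chesneau (2008) studies an $L_p$ version of BlockShrink designed for these losses.

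## Appendix

### A.1. The risk of one block

Let $\xi\sim\mathcal N(0,\mathrm{Id}_\ell)$ and $\mu=\mathbb E|\xi_1|^p$. For $x\in\mathbb R^\ell$, put $y=x+\varepsilon\xi$ and

$$\rho_\varepsilon(x)=\mathbb E\,\big|\,y\,\mathbf 1\{|y|_2>m\varepsilon\}-x\,\big|_p^p.$$

The loss inside the expectation is $|x|_p^p$ if the block is killed and $\varepsilon^p|\xi|_p^p$ if it is kept.

**Lemma A.1.** *Let $m\ge2$, $1<\tau<m$ and $\delta=\mu\tau^pe^{-\ell I(\tau)}$.*

- *(a) If $|x|_2\le m\varepsilon/2$, then $\rho_\varepsilon(x)\ge|x|_p^p/2$.*
- *(b) If $|x|_2>m\varepsilon/2$, then $\rho_\varepsilon(x)\ge\varepsilon^p/4$.*
- *(c) For every $x$, $\rho_\varepsilon(x)\le(1+\mu(m-\tau)^{-p})|x|_p^p+\delta\varepsilon^p$.*
- *(d) If $|x|_2\ge2m\varepsilon$, then $\rho_\varepsilon(x)\le(\mu+(4\ell)^{p/2}\delta)\varepsilon^p$.*

*Proof.* (a) By Markov's inequality, the block is kept with probability at most $(|x|_2^2+\varepsilon^2)/(m\varepsilon)^2\le1/2$.

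(b) Since $|x|_p>\varepsilon$, both possible losses are at least $\varepsilon^p\ell^{-1}\#\{k:|\xi_k|>1\}$. Moreover $\mathbb P(|\xi_1|>1)>1/4$.

For the upper bounds, let $U=|\xi|_p^p\mathbf 1\{|\xi|_2>\tau\}$. Dilating the variable of integration by $\tau$ gives

$$\mathbb EU=\tau^{p+\ell}\,\mathbb E\Big[|\xi|_p^p\,e^{-(\tau^2-1)\ell|\xi|_2^2/2}\,\mathbf 1\{|\xi|_2>1\}\Big]\le\delta.$$

(c) If the block is kept and $|\xi|_2\le\tau$, then $(m-\tau)\varepsilon\le|x|_2\le|x|_p$. So the loss is always at most $(1+(m-\tau)^{-p}|\xi|_p^p)|x|_p^p+\varepsilon^pU$.

(d) If the block is killed, then $\varepsilon|\xi|_2\ge|x|_2/2>\tau\varepsilon$, and $|x|_p\le\sqrt\ell\,|x|_2\le2\sqrt\ell\,\varepsilon|\xi|_p$. So the loss is always at most $\varepsilon^p(|\xi|_p^p+(4\ell)^{p/2}U)$. □

### A.2. Proof of Theorem 4.1

*Proof.* The weights are constant on each block, so the risk $R(\varepsilon)=\mathbb E\|\tilde f^B-f\|_p^p$ equals

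$$R(\varepsilon)=\mu\varepsilon^pw(\text{coarse})+\sum_{B\text{ tested}}w(B)\rho_\varepsilon(\theta_B)+\sum_{a\text{ fine}}w_a|\theta_a|^p.\tag{6}$$

Let $Z_\varepsilon$ be the union of the fine indices and the small blocks at level $\varepsilon$, and put $D(\varepsilon)=\sum_{a\in Z_\varepsilon}w_a|\theta_a|^p$.

Consider the series defining $A_{q,p}$ at $J=\lceil\log_2(m\varepsilon)^{-2}\rceil$ and the series defining $W^B_{r,p,m}$ at $\lambda=\varepsilon$. For small $\varepsilon$, $D(\varepsilon)$ lies between their maximum and their sum. Hence

$$f\in A_{q,p}\cap W^B_{r,p,m}\iff D(\varepsilon)=O(\varepsilon^\sigma)\ \text{ as }\varepsilon\to0.\tag{7}$$

Here either side implies $\|f\|_p<\infty$, which takes care of bounded $J$ and of $\lambda$ bounded away from zero.

$\boxed{\Rightarrow}$ By (6) and Lemma A.1(a), $D(\varepsilon)\le2R(\varepsilon)$. So every $f$ in the maxiset satisfies both sides of (7).

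$\boxed{\Leftarrow}$ Suppose that $D(\varepsilon)=O(\varepsilon^\sigma)$. Choose $\tau\in\,]1,m[$ with $I(\tau)>\sigma$. By (2) and the boundedness of $\ell^{p/2}e^{-\ell I(\tau)}$, parts (c) and (d) of the lemma give, for every tested block,

$$\rho_\varepsilon(\theta_B)\le C_0\big(|\theta_B|_p^p+\varepsilon^{p+I(\tau)}\big),\qquad\text{and}\qquad\rho_\varepsilon(\theta_B)\le C_0\varepsilon^p\ \text{ if }|\theta_B|_2\ge2m\varepsilon.\tag{8}$$

The constant $C_0\ge1$ depends only on $p,m,\tau$. Since $\sigma<p$, we can fix $K\ge2^{d+2}$ with $2^{d+2}C_0K^{-p}\le K^{-\sigma}/2$. Let $\varepsilon\le K^{-2}$ and $\lambda=K\varepsilon$, so that (3) applies. We bound the non-coarse terms of (6) in two groups.

*Fine indices, and tested blocks contained in $Z_\lambda$.* An index that is fine at level $\varepsilon$ is fine at level $\lambda$, so it too lies in $Z_\lambda$. By the first bound in (8), this group contributes at most

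$$C_0D(\lambda)+C_0\varepsilon^{p+I(\tau)}w(\text{tested}).$$

*Tested blocks not contained in $Z_\lambda$.* By (3), such a block $B$ contains a $\lambda$-block $B'$ that is tested and not small at level $\lambda$, with $\#B\le2^d\,\#B'$. Therefore $|\theta_B|_2\ge2^{-d/2}m\lambda/2\ge2m\varepsilon$. Apply the second bound in (8) to $B$ and Lemma A.1(b) to $B'$:

$$w(B)\rho_\varepsilon(\theta_B)\le2^dC_0K^{-p}\,w(B')\lambda^p\le\tfrac12K^{-\sigma}\,w(B')\rho_\lambda(\theta_{B'}).$$

Distinct blocks $B$ give distinct blocks $B'$. By (6) at level $\lambda$, this group contributes at most $\frac12K^{-\sigma}R(\lambda)$.

By (1) and (2), $w(\text{coarse})$ and $\varepsilon^pw(\text{tested})$ grow at most like powers of $\log\varepsilon^{-1}$. Since $p$ and $I(\tau)$ both exceed $\sigma$, we obtain

$$R(\varepsilon)\le C_0D(K\varepsilon)+\tfrac12K^{-\sigma}R(K\varepsilon)+o(\varepsilon^\sigma).\tag{9}$$

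Thus, for some $M<\infty$ and $\varepsilon_0\in\,]0,K^{-2}]$, the function $g(\varepsilon)=\varepsilon^{-\sigma}R(\varepsilon)$ satisfies

$$g(\varepsilon)\le M+\tfrac12g(K\varepsilon),\qquad0<\varepsilon<\varepsilon_0.$$

On $[\varepsilon_0,e^{-1}[$ the function $g$ is bounded, because $R(\varepsilon)\le\|f\|_p^p+\mu\varepsilon^pw(\text{not fine})$. Enlarge $M$ so that $g\le2M$ there. By induction on $n$, $g\le2M$ on $[K^{-n}\varepsilon_0,e^{-1}[$ for every $n$. So $f$ belongs to the maxiset. □

### A.3. Proofs of the complementary results

Below, $c$ and $C$ denote positive constants that may change between occurrences.

#### A.3.1. Proof of Theorem 4.2

*Proof.* Repeat Section A.2 with singletons as blocks. An index is now coarse if $i=0$. Any other index is fine if $2^{|j|}\ge(mt_\varepsilon)^{-2}$, tested if not, and small if $|\theta_a|\le mt_\varepsilon/2$. Since $t_\varepsilon$ tends continuously to zero, $f\in A_{q,p}\cap W^H_{r,p}$ is equivalent to $D(\varepsilon)=O(t_\varepsilon^\sigma)$.

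For small $\varepsilon$, apply Lemma A.1 with $\ell=1$, with $m_\varepsilon=m\sqrt{\log\varepsilon^{-1}}$ in place of $m$, and with $\tau=m_\varepsilon-1$. Then $\delta=\varepsilon^{m^2/2+o(1)}$. Part (a) gives $D\le2R$, hence necessity. Parts (c) and (d) give (8), with $m_\varepsilon$ in place of $m$ and any fixed number in $]\sigma,m^2/2[$ in place of $I(\tau)$.

Choose $K$ as before. For small $\varepsilon$ we have $4t_\varepsilon\le t_{K\varepsilon}\le Kt_\varepsilon$. By the first inequality, fine indices lie in $Z_{K\varepsilon}$, and tested indices outside $Z_{K\varepsilon}$ satisfy $|\theta_a|>2m_\varepsilon\varepsilon$. This yields (9). By the second, $g=R/t_\varepsilon^\sigma$ again satisfies $g(\varepsilon)\le M+g(K\varepsilon)/2$, and so is bounded. □

This proof needs (1) only up to a constant. It therefore also applies to the non-periodized index sets of ACF, whose layers have $O(2^{|j|})$ elements.

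#### A.3.2. Proof of Proposition 4.1

*Proof.* Take $f=0$ and $\log\varepsilon^{-1}=2^{nd}-1$, with $n$ a large integer. For $i=(1,\dots,1)$, the block length is $\ell=2^{nd}=1+\log\varepsilon^{-1}$.

Let $J$ be the largest integer with $2^J<(m\varepsilon)^{-2}$. Since $d\ge2$, at least $J+1\ge c\ell$ layers $(i,j)$ have $|j|=J$. Each is tested and has weight at least $c\varepsilon^{-p}$. A kept block has loss at least $(m\varepsilon)^p$, so

$$R(\varepsilon)\ge c\,\ell\;\mathbb P(\chi^2_\ell>m^2\ell).$$

Write $\ell=2N$. Keeping only the last term of the sum below and using Stirling's formula,

$$\mathbb P(\chi^2_{2N}>2Nm^2)=e^{-Nm^2}\sum_{k<N}\frac{(Nm^2)^k}{k!}\ge c\,\ell^{-1/2}e^{-\ell I(m)}.$$

Hence $\varepsilon^{-\sigma}R(\varepsilon)\ge c\sqrt\ell\,\varepsilon^{I(m)-\sigma}\to\infty$. □

#### A.3.3. Proof of Proposition 4.2

*Proof.* *Case $p=2$.* Let $f\in B^s_{2,\infty}$ and $\nu(j)=\max_uj_us_u$. The squared coefficients of a layer sum to at most $C2^{-2\nu(j)}$. Since $\nu(j)\ge\gamma|j|$ and $\gamma>q$, we have $f\in A_{q,2}$.

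The small $\lambda$-blocks of a layer also contribute at most $C\lambda^22^{|j|}$. For $0<\beta\le1$, they therefore contribute at most $C(\lambda^22^{|j|})^\beta2^{-2(1-\beta)\nu(j)}$. Summing geometric series in each coordinate gives

$$\sum_{\nu(j)\le t}2^{\beta|j|}\le C_\beta2^{\beta t/\gamma},\qquad t\ge0.$$

Define $T$ by $2^{-2T}=\lambda^\sigma$, so that also $\lambda^22^{T/\gamma}=\lambda^\sigma$. With $\beta=1$, the layers with $\nu(j)\le T$ contribute at most $C\lambda^\sigma$. With $\beta=q$, those with $T+n<\nu(j)\le T+n+1$ contribute at most $C2^{-n}\lambda^\sigma$. Summing over $n\ge0$ gives $f\in W^B_{r,2,m}$.

*Case $p>2$.* Let $n$ run over the large integer multiples of $\max_us_u$, and put

$$j(n)=(\lfloor n/s_u\rfloor)_{u\le d},\qquad\lambda_n=2^{-np/\sigma}n^{1/p-1/2}.$$

In the layer with $i=(1,\dots,1)$ and $j=j(n)$, the $\lambda_n$-blocks have length $\ell\asymp n$. Define $f_n$ by giving one coefficient in each of these blocks the value $m\lambda_n\sqrt\ell/2$, all other coefficients being zero. These blocks are small, and

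$$\|f_n\|_p^p\asymp2^{|j(n)|p/2}\ell^{p/2-1}\lambda_n^p\asymp2^{-np}=\lambda_n^\sigma\,n^{\sigma(1/2-1/p)}.$$

By bounded overlap, $\|f_n\|_{L_p}\le C2^{-n}$. So $f=\sum_nf_n$ lies in $L_p$, and the display shows that $f\notin W^B_{r,p,m}$.

It remains to check (5). By Hölder's inequality and bounded overlap, the left side of (5), evaluated at any function $h$, is at most $C\|h\|_{L_p}^p$. This settles $i=0$. If $i_u=1$, orthogonality in the coordinate $u$ leaves at most one term $f_n$, the one with $j(n)_u=j_u$. The left side is then at most $C2^{-np}\le C2^{-pj_us_u}$. Hence $f\in B^s_{p,\infty}$. □
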